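\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amean}{\alpha^{\mathrm{mean}}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Cos}{Cos}
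\DeclareMathOperator{\Rat}{Rat}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\pin}{pin}

\title{Optimal Prediction Dimension of Convex Surrogates for the\\
Intersection over Union of Boxes and Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intersection over union (IoU) is the usual score in object localization and
segmentation.  On $s$ pixels, an exactly calibrated convex surrogate needs at
least $2^{s-1}$ outputs, and MinHash regression reaches regret $\alpha$ with
$O(s/\alpha^2)$ outputs.  Both numbers diverge as the resolution grows.  We
work directly in $\R^k$ and determine the smallest IoU regret $\alpha_d$ that
a convex surrogate with $d$ outputs can guarantee on the standard families of
objects, for arbitrary distributions on the family.

For axis-aligned boxes of any position, size and aspect ratio, and for masks
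of bounded isoperimetric ratio, we prove respectively
\[
  \alpha_d=\Theta(1/d)
  \qquad\text{and}\qquad
  \alpha_d=d^{-1/(k-1)+o(1)}\quad(k\ge2).
\]
In particular, planar masks need $\alpha^{-1+o(1)}$ outputs at infinite
resolution.  On both families, every square-loss or cross-entropy surrogate
has worst-case regret at least $1/2$, whatever its features and dimension.
For polyhedral objects in a bounded window and a fixed range of sizes, free to
rotate in $q$ coordinates, we prove $\alpha_d=d^{-1-1/q+o(1)}$, while the best
square-loss or cross-entropy surrogate attains $d^{-1/2-1/q+o(1)}$.

The optimal surrogates run quantile regression on the index set of a sparse
expansion of IoU.  A Wiener-type inversion theorem derives this expansion from
Haar or ridgelet expansions of the objects.  The lower bounds hold for all
convex surrogates and links, and use the Borsuk--Ulam theorem.
\end{abstract}

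\section{Introduction}

The Jaccard score of two sets, known in vision as intersection over union
(IoU), is the volume of their intersection divided by the volume of their
union.  Predicted boxes and masks are evaluated by it
\citep{rezatofighi2019,zhou2019,berman2018}.  Training relies largely on
convex losses of a real output vector, such as coordinate regression,
cross-entropy on pixels or histogram bins, and the Lov\'asz hinge.  When the
object is uncertain given the image, the minimizer of such a loss need not
maximize expected IoU.  How many outputs does a convex loss need to come
within $\alpha$ of the optimum?

\citet{zhang2026jaccard} studied this question for arbitrary subsets of $s$
labels.  Exact calibration requires between $2^{s-1}$ and $2^s-1$ outputs, and
square-loss regression of MinHash features attains regret $\alpha$ with
$O(s/\alpha^2)$ outputs.  That paper asks for matching lower bounds at
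positive regret.  In images, however, $s$ is the number of pixels, which is a
property of the sensor.  The objects are boxes, polygons, or regions with a
boundary of moderate length.  The finite theory does not say whether a bounded
number of outputs suffices for them as the grid is refined, nor whether
regressing features is the right way to use the outputs.

We answer both questions, with matching exponents.  Table~\ref{tab:rates}
lists the results, which have three parts.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Outcomes and reports & All convex surrogates & Mean-type surrogates\\
\midrule
\emph{Any position and size}\\
\quad axis-aligned boxes in $\R^k$ & $\Theta(1/d)$ & $\ge1/2$\\
\quad masks of bounded isoperimetric ratio in $\R^k$
  & $d^{-1/(k-1)+o(1)}$ & $\ge1/2$\\
\midrule
\emph{Bounded window, fixed range of sizes}\\
\quad axis-aligned boxes in $\R^k$ & $d^{-2+o(1)}$ & $d^{-3/2+o(1)}$\\
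\quad rotated rectangles; boxes with yaw in $\R^3$
  & $d^{-3/2+o(1)}$ & $d^{-1+o(1)}$\\
\quad freely rotated boxes in $\R^k$
  & $d^{-1-1/k+o(1)}$ & $d^{-1/2-1/k+o(1)}$\\
\bottomrule
\end{tabular}
\caption{The best IoU regret floor with $d$ outputs.  Each rate is both an
upper and a lower bound.  Mean-type surrogates include the square loss on any
features and the softmax and sigmoid cross-entropies.}
\label{tab:rates}
\end{table}

The first part is a construction that does not pass through a low-rank
approximation of the score.  If a score is an inner product of feature vectors
with bounded $\ell_1$ norms, then $d$ quantiles determine all expected scores
to within $O(1/d)$, even when there are infinitely many features.  The volume
of an intersection has such features at each resolution, by Parseval's
identity.  The difficulty is the division by the union, since expanding it in
a power series loses a power of $1/\alpha$.  We prove that division preserves
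the exponents of a sparse multiscale expansion (Theorem~\ref{thm:wiener}).

The second part concerns objects of arbitrary position and size
(Theorems~\ref{thm:boxes} and~\ref{thm:masks}).  Regret $\alpha$ requires
$\Theta(1/\alpha)$ outputs for boxes and $\alpha^{-(k-1)+o(1)}$ outputs for
masks.  The latter exponent counts the cells of relative side $\alpha$ along
the boundary of one object.  So an arbitrary distribution over masks costs
about as many outputs as the description of a single mask.  No square loss or
cross-entropy achieves a small floor on these families in any finite dimension
(Proposition~\ref{prop:mean-half}).

The third part concerns polyhedral objects in a fixed range of sizes
(Theorem~\ref{thm:poly}).  Here the floor decays faster than $1/d$.  Its
exponent depends only on the rotations allowed, and not on the number of
parameters of the object.  The lower bound constructs a distribution under
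which a continuum of rigid motions of one object are all Bayes-optimal, and
then bounds from below the eigenvalues of the Jaccard kernel on these reports.
Square losses and cross-entropies lose a factor $d^{1/2+o(1)}$ on every such
family.

\section{Setup and calibration background}\label{sec:setup}

Fix $k\ge1$.  A \emph{shape} is a measurable set $A\subset\R^k$ of volume
$0<|A|<\infty$.  Null sets are ignored throughout.  Define
\[
  \Jac(A,B)=\frac{|A\cap B|}{|A\cup B|}.
\]
The function $1-\Jac$ is a metric \citep{marczewski1958}, and it induces the
separable topology of $L^1$ convergence.  Its triangle inequality reads
\begin{equation}\label{eq:lipschitz}
  |\Jac(A,B)-\Jac(A',B)|\le1-\Jac(A,A').
\end{equation}
We also use the uniformly convergent expansion
\begin{equation}\label{eq:psd}
  \Jac(A,B)=\sum_{j\ge1}\left(\frac{|A\cap B|}{|A|+|B|}\right)^j .
\end{equation}
Each term is a positive semidefinite kernel by the Schur product theorem,
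because $|A\cap B|=\langle\one_A,\one_B\rangle$ and
$(|A|+|B|)^{-1}=\int_0^\infty e^{-t|A|}e^{-t|B|}\,dt$.

\paragraph{Regret floors.}
Outcomes and reports range over a family $\cY$ of shapes.  For a finite signed
measure $p$ on $\cY$, put $J_p(B)=\int\Jac(A,B)\,dp(A)$.  A convex surrogate of
dimension $d$ is a map $\Psi:\cY\times\R^d\to\R_+$ that is convex in its second
argument.  A link is a map $\pred:\R^d\to\cY$.  For a probability measure $p$,
the two conditional regrets are
\[
  r_{\Jac}(p,B)=\sup_{C\in\cY}J_p(C)-J_p(B),
  \qquad
  r_\Psi(p,u)=\sup_{v\in\R^d}\int\bigl(\Psi(A,u)-\Psi(A,v)\bigr)\,dp(A).
\]
The second is defined whenever the differences are integrable.  The pair
$(\Psi,\pred)$ has \emph{floor} $\alpha$ if, for every finitely supported $p$
and every sequence $(u_n)$,
\begin{equation}\label{eq:floor}
  r_\Psi(p,u_n)\to0
  \quad\Longrightarrow\quad
  \limsup_{n\to\infty}r_{\Jac}(p,\pred(u_n))\le\alpha .
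\end{equation}
Let $\alpha_d(\cY)$ be the infimum of the floors of all $d$-dimensional pairs.
It is nonincreasing in $d$.

Condition~\eqref{eq:floor} is the $\alpha$-approximate consistency of
\citet{zhang2026jaccard}, required only for one instance and finitely many
outcomes.  Our lower bounds assume nothing more.  Our upper bounds give, for
every Borel probability measure $p$ and every $u$,
\begin{equation}\label{eq:transfer}
  r_{\Jac}(p,\pred(u))\le\alpha+C_\Psi\sqrt{r_\Psi(p,u)},
\end{equation}
where $C_\Psi$ depends only on the surrogate.  Averaging over instances gives
the population bound
$\Reg_{\Jac}(\pred\circ f)\le\alpha+C_\Psi\sqrt{\Reg_\Psi(f)}$ for every data
distribution, where $\Reg$ denotes expected conditional regret.

We call a convex surrogate \emph{mean-type} if
\begin{equation}\label{eq:mean-type}
  \Psi(A,u)=\Omega(u)-\langle\varphi(A),u\rangle+c(A)
\end{equation}
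for some $\Omega$, $c$ and $\varphi:\cY\to\R^d$.  Examples are the square loss
on any features, and cross-entropy on logits with hard or soft labels, such as
the distribution focal loss of \citet{li2020}.  For these surrogates,
$r_\Psi(p,\cdot)$ depends on $p$ only through $\int\varphi\,dp$.  Let
$\amean_d(\cY)$ be the infimum of the floors of $d$-dimensional mean-type
pairs.

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$.  Constants and $o(1)$
terms may depend on the family, and constants may also depend on an auxiliary
exponent $\delta$ when one has been fixed.

\section{Related work}

\paragraph{Prediction dimension.}
\citet{ramaswamy2016} and \citet{finocchiaro2021} give lower bounds on the
dimension of exactly consistent convex surrogates.  The bounds of
\citet{zhang2026jaccard,zhang2026f1} for the Jaccard and $F_1$ scores are of
this kind.  The Jaccard argument finds many tied Bayes reports and then uses
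nonsingularity of their score matrix.  Section~\ref{sec:poly} follows the same
plan with different ties and with an eigenvalue bound in place of
nonsingularity.  Upper bounds for these scores regress the features of an exact
or approximate low-rank factorization \citep{ramaswamy2013,zhang2026jaccard},
and so are mean-type.  \citet{nueve2024} trade dimension against the set of
distributions on which a surrogate for the mode is consistent.  We know of no
earlier matching dimension--regret bounds for IoU on boxes or masks.

\paragraph{Losses for IoU.}
The IoU-based box losses of \citet{rezatofighi2019} and \citet{zhou2019} are
nonconvex and fall outside our lower bounds.  The Lov\'asz hinge is convex but
inconsistent \citep{finocchiaro2022}.  \citet{dai2023} obtain consistent
segmentation rules for conditionally independent pixels, and \citet{wang2026}
relax that assumption.  We restrict the geometry of the objects and allow
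every distribution on them.

\paragraph{Quantiles and sketches.}
Quantiles are elicited by the pinball loss \citep{koenker1978}.
\citet{agarwal2015} use vectors of quantiles to get coarse probability
estimates and low-dimensional surrogates under low noise.
Lemma~\ref{lem:quantile} applies this idea to feature indices.  Its guarantee
has the form of the Count-Min inner-product bound \citep{cormode2005}, but
holds for all distributions at once.  Deterministic linear sketches are known
to be nearly quadratically larger \citep{alon2009,nelson2014}.  The same
phenomenon underlies the gap between the two columns of Table~\ref{tab:rates}.

\paragraph{Approximation theory.}
Several of our tools are classical.  The proof of Theorem~\ref{thm:wiener}
splits a kernel into a simple part and a small part, as in the proof of
Wiener's lemma by \citet{newman1975}.  Haar coefficients of functions of
bounded variation are studied by \citet{cohen1999}.  Lemma~\ref{lem:ridgelet}
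is a version of ridgelet sparsity \citep{donoho2000,candes2001}, proved with
the divergence theorem as in \citet{brandolini1997}.  Borsuk--Ulam lower bounds
for continuous encodings are standard in the theory of nonlinear widths
\citep{devore1989}.  The estimate in Lemma~\ref{lem:ties} is akin to $L^2$
lower bounds for half-space discrepancy \citep{beck1987,alexander1990}.

\section{Sparse factorizations and quantile surrogates}\label{sec:upper}

A kernel is a bounded function $K:\cY\times\cY\to\R$, not necessarily
symmetric.  A \emph{factorization of size $D$ and weight $W$} is an identity
\[
  K(A,B)=\langle\varphi(A),\chi(B)\rangle,
  \qquad
  \sup_A\|\varphi(A)\|_1\le\sqrt W,
  \qquad
  \sup_B\|\chi(B)\|_1\le\sqrt W .
\]
Here $\varphi$ and $\chi$ are measurable, and their values are finitely
supported vectors on a countable index set with at most $D\le\infty$ elements.
Then $\|K\|_\infty\le W$.  Concatenating or tensoring features shows that
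\begin{equation}\label{eq:rules}
\begin{aligned}
  K_1+\dots+K_n
  &\ \text{ has size }\textstyle\sum_iD_i
   \text{ and weight }\bigl(\sum_i\sqrt{W_i}\bigr)^2,\\
  K_1\cdots K_n
  &\ \text{ has size }\textstyle\prod_iD_i
   \text{ and weight }\prod_iW_i .
\end{aligned}
\end{equation}
Products and reciprocals of kernels are always pointwise.

\begin{lemma}[Quantile estimation]\label{lem:quantile}
Let $K$ have a factorization of weight $W$ and any size.  For every $n\ge1$
there are an $n$-dimensional convex surrogate $\Psi$ and a bounded measurable
function $\widehat K:\R^n\times\cY\to\R$ such that, for all $p$, $u$ and $B$,
\[
  \left|\widehat K(u,B)-\int K(A,B)\,dp(A)\right|
  \le W\left(\frac2{n+1}+4\sqrt{2r_\Psi(p,u)}\right).
\]
\end{lemma}

\noindent
The surrogate lays the coordinates of $\varphi(A)$ out as a histogram on the
real line and elicits $n$ quantiles of the average histogram.  See
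Appendix~\ref{app:quantile}.

To apply the lemma to IoU, we track size, weight and magnitude across scales.

\begin{definition}\label{def:class}
Let $1\le a\le\infty$ and $b\le1$.  A kernel $K$ belongs to $\cK(a,b)$ if, for
every $\delta>0$, there are a constant $C$ and an expansion
$K=\sum_{l\ge0}K_l$ such that
\begin{enumerate}
\item[(i)] $K_l$ takes finitely many values and
  $\|K_l\|_\infty\le C2^{(\delta-1)l}$;
\item[(ii)] $K_l$ has a factorization of size $C2^{(a+\delta)l}$ and weight
  $C2^{(\delta-b)l}$.
\end{enumerate}
For $a=\infty$ the size is unrestricted.
\end{definition}

\begin{theorem}[Division preserves the exponents]\label{thm:wiener}
The class $\cK(a,b)$ contains the constants and is closed under sums and
products.  If $K\in\cK(a,b)$ and $\inf|K|>0$, then $1/K\in\cK(a,b)$.
\end{theorem}

\noindent\emph{Proof sketch.}
Let $P$ be the sum of the levels up to $L$.  It takes finitely many values, so
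all bounded functions of $P$ have factorizations of comparable weight.  Expand
$1/K$ in powers of $K-P$ and collect the terms of total level $n$.  Each has at
most $n/L$ factors from $K-P$.  For large $L$, the accumulated constants and
the number of terms are therefore both $O(2^{\delta n})$.
Appendix~\ref{app:wiener} has the details.

\begin{proposition}[From expansions to floors]\label{prop:rates}
Suppose that $\Jac\in\cK(a,b)$ on $\cY$.
\begin{enumerate}
\item[(a)] If $b=1$, then $\alpha_d(\cY)=O(1/d)$.
\item[(b)] If $b\le0$, then $\alpha_d(\cY)\le d^{-1/(1-b)+o(1)}$.
\item[(c)] If $b=1$ and $a<\infty$, then $\alpha_d(\cY)\le d^{-1-1/a+o(1)}$ and
  $\amean_d(\cY)\le d^{-1/2-1/a+o(1)}$.
\end{enumerate}
These bounds are attained by pairs satisfying~\eqref{eq:transfer}, and they
hold uniformly over all nonempty subfamilies of $\cY$.
\end{proposition}

\noindent
The surrogate uses the square loss for the coarse levels and
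Lemma~\ref{lem:quantile} for the intermediate ones, and it discards the rest.
See Appendix~\ref{app:rates}.

\section{An antipodal lower bound}\label{sec:antipodal}

A lower bound at positive regret needs two distributions that the surrogate
cannot separate and that are far apart.  The next lemma supplies them.  Call a
coordinate of $z\in[-1,1]^N$ \emph{fractional} if it lies in $(-1,1)$.

\begin{lemma}[Antipodal distributions]\label{lem:antipodal}
Let $N>d$, and let $z\mapsto p_z$ be a continuous map from $[-1,1]^N$ to the
distributions on a fixed finite subset of $\cY$.  Suppose that
\[
  r_{\Jac}(p_z,B)+r_{\Jac}(p_{-z},B)\ge\gamma
\]
for every $B\in\cY$ and every $z$ with at most $d$ fractional coordinates.
Then $\alpha_d(\cY)\ge\gamma/2$.
\end{lemma}

\noindent
The proof, in Appendix~\ref{app:antipodal}, does not require the surrogate to
be smooth or to attain its infimum.

\section{Objects of arbitrary position and size}\label{sec:free}

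Let $\cB_k$ be the family of all axis-aligned boxes of positive volume in
$\R^k$.

\begin{theorem}[Boxes]\label{thm:boxes}
For every $k\ge1$ there is a constant $C_k$ such that, for all $d\ge1$,
\[
  \frac1{2(d+1)}\le\alpha_d(\cB_k)\le\frac{C_k}{d}.
\]
\end{theorem}

Let $\Per(A)$ be the perimeter of $A$, that is, the total variation of
$\one_A$.  Let $\Lambda_k$ be the perimeter of the ball of unit volume, and put
\[
  \cM_{k,\Lambda}=\bigl\{A:\Per(A)\le\Lambda|A|^{(k-1)/k}\bigr\}.
\]
These masks may have holes, corners and any number of components.

\begin{theorem}[Masks]\label{thm:masks}
For every $k\ge2$ and $\Lambda>\Lambda_k$,
\[
  d^{-1/(k-1)}\lesssim\alpha_d(\cM_{k,\Lambda})\le d^{-1/(k-1)+o(1)} .
\]
\end{theorem}

\noindent\emph{Proof sketch.}
Define the scale-invariant kernels
\[
  \Cos(A,B)=\frac{|A\cap B|}{\sqrt{|A||B|}},
  \qquad
  \Rat(A,B)=\sqrt{\frac{\min(|A|,|B|)}{\max(|A|,|B|)}} .
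\]
Dividing the intersection and the union by $\max(|A|,|B|)$ gives
\begin{equation}\label{eq:scale-free}
  \Jac=\frac{\Rat\cdot\Cos}{1+\Rat^2-\Rat\cdot\Cos},
\end{equation}
and the denominator is at least one.  Haar expansions put $\Rat$ in
$\cK(\infty,1)$.  They put $\Cos$ in $\cK(\infty,1)$ for boxes and in
$\cK(\infty,2-k)$ for masks.  Theorem~\ref{thm:wiener} and
Proposition~\ref{prop:rates} then give the upper bounds.  The lower bounds
apply Lemma~\ref{lem:antipodal} to disjoint boxes, and to a core with optional
small components.  Full proofs are in Appendix~\ref{app:free}.

Since Proposition~\ref{prop:rates} is uniform over subfamilies, we obtain the
following statement about finite label sets.

\begin{corollary}[Pixel grids]\label{cor:grid}
Fix $k\ge2$ and $\Lambda$.  On a grid of $s$ pixels or voxels, let the outcomes
and reports be the unions of cells that lie in $\cM_{k,\Lambda}$.  There is an
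$\alpha$-approximately consistent convex surrogate of dimension at most
$\alpha^{-(k-1)-o(1)}$ as $\alpha\downarrow0$, uniformly in $s$.  For boxes on
the grid, dimension $O(1/\alpha)$ suffices.
\end{corollary}

No choice of features gives a square loss or a cross-entropy the guarantees of
Theorems~\ref{thm:boxes} and~\ref{thm:masks}.

\begin{proposition}[Failure of mean-type surrogates]\label{prop:mean-half}
If $\cY$ contains infinitely many pairwise disjoint shapes, then
$\amean_d(\cY)\ge1/2$ for every $d$.  This applies to the families of
Theorems~\ref{thm:boxes} and~\ref{thm:masks}.
\end{proposition}

\noindent
See Appendix~\ref{app:mean-half}.

\section{Polyhedral objects in a fixed range of sizes}\label{sec:poly}

The lower bound for $\cB_k$ uses many disjoint objects.  A predictor that
handles one window and one range of sizes does not face this obstruction.

Fix $1\le q\le k$.  Let $G_q$ be the group of maps $x\mapsto Ox+t$, where
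$t\in\R^k$ and $O\in SO(q)$ acts on the first $q$ coordinates.  Call a
half-space \emph{admissible} if its normal lies in $\R^q\times\{0\}$ or along a
coordinate axis.

\begin{definition}\label{def:poly}
Fix $m\ge1$, $\sigma>0$ and $R\ge5$.  Let $\cS$ be a nonempty, closed,
$G_q$-invariant family of shapes.  Suppose that each member is a Boolean
combination of at most $m$ admissible half-spaces, has volume at least
$\sigma$, and has diameter at most one.  Then
$\cY=\{A\in\cS:A\subseteq[-R,R]^k\}$ is a \emph{$q$-polyhedral family}.
\end{definition}

With these size restrictions, axis-aligned boxes have $q=1$.  Rotated
rectangles and convex polygons with at most $m$ sides have $k=q=2$.  Upright
boxes with a yaw angle have $k=3$ and $q=2$.  Freely rotated boxes have $q=k$.

\begin{theorem}[Polyhedral families]\label{thm:poly}
Every $q$-polyhedral family satisfies
\[
  d^{-1-1/q}\lesssim\alpha_d(\cY)\le d^{-1-1/q+o(1)},
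  \qquad
  d^{-1/2-1/q}\lesssim\amean_d(\cY)\le d^{-1/2-1/q+o(1)} .
\]
\end{theorem}

\noindent
In particular, no finite-dimensional convex surrogate is exactly consistent,
even for intervals of one fixed length.  The upper bounds rest on the first of
the next two lemmas, and the lower bounds on the second.

\begin{lemma}[Sparse coordinates for polytopes]\label{lem:ridgelet}
There are bounded linear maps $\Phi_l:L^2([0,1]^q)\to\R^{D_l}$, $l\ge0$, with
$D_l\lesssim2^{ql}$ and
$\langle f,g\rangle=\sum_l\langle\Phi_lf,\Phi_lg\rangle$, such that
\[
  \|\Phi_l\one_P\|_1\lesssim(l+1)^q\,2^{-l/2}
\]
for every convex polytope $P\subseteq[0,1]^q$ with at most $m$ facets.  The
constants depend only on $q$ and $m$.
\end{lemma}

\begin{lemma}[Tied reports with large eigenvalues]\label{lem:ties}
Let $\cY$ be $q$-polyhedral.  There are a distribution $p_0$ on $\cY$ and a
family $\cP\subseteq\cY$ of reports that are Bayes-optimal under $p_0$ and lie
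in the ball $\{|x|\le3/2\}$, with the following property.  For every
sufficiently small $h>0$ there are $N=\Theta(h^{-q})$ signed measures
$\mu_1,\dots,\mu_N$ on $\cP$ such that
\begin{enumerate}
\item[(i)] each $\mu_i$ has total mass zero and total variation $O(h^q)$, and
  $\sum_i|\mu_i|\le p_0$;
\item[(ii)] the matrix $E_{ij}=\iint\Jac\,d\mu_i\,d\mu_j$ satisfies
  $z^\top Ez\gtrsim h^{2q+1}\|z\|_2^2$ for all $z\in\R^N$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof sketch for Theorem~\ref{thm:poly}.}
Lemma~\ref{lem:ridgelet} puts $|A\cap B|$ in $\cK(q,1)$, and
Theorem~\ref{thm:wiener} does the same for $\Jac$.  For the ties, choose the
shape with the largest integrated IoU against its own rigid motions.  By
positive semidefiniteness, no other report does better against those motions.
The measures $\mu_i$ perturb the position of one facet at resolution $h$, and
the hyperplane of that facet has $q$ degrees of freedom.
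Lemma~\ref{lem:antipodal}, applied to $p_0+\sum_iz_i\mu_i$ with $N$ of order
$d$, gives a floor of order $Nh^{2q+1}=\Theta(d^{-1-1/q})$.  A mean-type
surrogate is blind to a whole linear subspace of perturbations, and a
well-chosen element of that subspace gains a factor $\sqrt N$.  The full proofs
are in Appendices~\ref{app:poly-upper} and~\ref{app:poly-lower}.

\begin{remark}[Scope]\label{rem:scope}
Regret is measured against the best report in the same family.  The theorems
concern prediction dimension.  They do not bound sample complexity or decoding
time, and we have not optimized the constants.  In Theorem~\ref{thm:poly}, the
quantiles are those of a density bounded by one on an interval of length
$d^{O(1)}$.  Hence $O(\log d)$ bits of each suffice, and the gain over
mean-type surrogates does not rely on unbounded precision.
\end{remark}

\section{Conclusion}

For boxes, polyhedra and masks of bounded isoperimetric ratio, the number of
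outputs that a convex surrogate needs for IoU is governed by the geometry of
the objects and is bounded independently of the resolution.  We determined its
exponent in each case, and its exact order for unrestricted axis-aligned
boxes.  In each case quantile losses attain the optimal exponent, while square
losses and cross-entropies cannot.

Three questions remain.  We do not know whether the factors $d^{o(1)}$ can be
removed.  We have not determined the exponent for convex or smooth regions in a
fixed range of sizes.  Finally, the thresholded score $\one\{\Jac\ge1/2\}$ is
discontinuous, so Theorem~\ref{thm:wiener} does not apply to it.

\appendix

\section{Proofs for the general bounds}

\subsection{Proof of Lemma~\ref{lem:quantile}}\label{app:quantile}

\begin{proof}
Index the features by positive integers, and rescale so that
$\|\varphi(A)\|_1\le1$ and $\|\chi(B)\|_1\le W$.  Define a finitely supported
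probability vector by
\[
  \pi_0(A)=1-\|\varphi(A)\|_1,\qquad
  \pi_{2j-1}(A)=\max(\varphi_j(A),0),\qquad
  \pi_{2j}(A)=\max(-\varphi_j(A),0).
\]
Let $\tau_i=i/(n+1)$ and $\pin_\tau(y)=\max(\tau y,(\tau-1)y)$.  Set
\[
  \Psi(A,u)=\sum_{i=1}^n\sum_{j\ge0}\pi_j(A)
     \int_j^{j+1}\pin_{\tau_i}(t-u_i)\,dt .
\]
This function is finite, nonnegative and convex in $u$.  It is Lipschitz in $u$
uniformly in $A$, so $r_\Psi(p,u)$ is defined for every $p$.

Let $F$ be the distribution function of the density that equals
$\int\pi_j\,dp$ on $[j,j+1)$.  It is $1$-Lipschitz.  The function
$u\mapsto\int(\Psi(A,u)-\Psi(A,0))\,dp(A)$ has $i$th partial derivative
$F(u_i)-\tau_i$.  A gradient step of unit step size in this coordinate
decreases it by at least $(F(u_i)-\tau_i)^2/2$.  Therefore
\[
  \max_i|F(u_i)-\tau_i|\le\eta:=\sqrt{2r_\Psi(p,u)} .
\]

Put $\widehat F(t)=\#\{i:u_i\le t\}/(n+1)$.  If $u_i\le t$, then
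$\tau_i\le F(t)+\eta$.  If $\tau_i<F(t)-\eta$, then $u_i<t$.  Counting indices
gives
\[
  -\eta-\frac1{n+1}\le\widehat F(t)-F(t)\le\eta .
\]
Thus $\widehat\pi_j=\widehat F(j+1)-\widehat F(j)$ is within $2\eta+1/(n+1)$ of
$\int\pi_j\,dp$.  Consequently
$\widehat\varphi_j=\widehat\pi_{2j-1}-\widehat\pi_{2j}$ is within
$4\eta+2/(n+1)$ of $\int\varphi_j\,dp$, for every $j$.  Take
$\widehat K(u,B)=\langle\widehat\varphi,\chi(B)\rangle$ and apply H\"older's
inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wiener}}\label{app:wiener}

\begin{proof}
A constant needs only level zero.  Sums are formed level by level.  For a
product, take $\sum_{l+l'=n}K_lK'_{l'}$ as level $n$.  By~\eqref{eq:rules}, the
required bounds hold up to a factor $O((n+1)^2)$, which is absorbed by an
arbitrarily small increase of $\delta$.

For the reciprocal, choose $0<\kappa\le1$ with $|K|\ge2\kappa$.  Fix
$0<\delta<1/2$ and an expansion of $K$ with constant $C\ge1$.  Choose $L\ge1$
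so large that
\begin{equation}\label{eq:choose-L}
  \sum_{l>L}\|K_l\|_\infty\le\frac\kappa2,
  \qquad
  \sum_{l>L}2^{-\delta l}\le\frac12,
  \qquad
  \frac C\kappa\le2^{\delta L}.
\end{equation}

\paragraph{Step 1: the coarse part.}
The kernel $P=\sum_{l\le L}K_l$ takes finitely many values and satisfies
$|P|\ge\kappa$.  For each value $v$, Lagrange interpolation expresses
$\one\{P=v\}$ as a polynomial in $P$.  By~\eqref{eq:rules}, this indicator has
a factorization of finite weight, and of finite size if $a<\infty$.  Hence
\[
  P^{-r-1}=\sum_vv^{-r-1}\one\{P=v\}
\]
has a factorization of size $D_*$ and weight $W_*\kappa^{-r}$, where $D_*$ and
$W_*$ do not depend on $r\ge0$.

\paragraph{Step 2: regrouping by level.}
By the first condition in~\eqref{eq:choose-L}, the series
$1/K=\sum_{r\ge0}(-1)^rP^{-r-1}(K-P)^r$ converges absolutely and uniformly
after $K-P$ is expanded.  So $1/K=\sum_{n\ge0}H_n$, where
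\[
  H_n=\sum_{r\ge0}\ \sum_{\substack{l_1+\dots+l_r=n\\ l_1,\dots,l_r>L}}
      (-1)^rP^{-r-1}K_{l_1}\cdots K_{l_r}.
\]
Let $M_n$ be the number of terms in $H_n$.  The second condition gives
\[
  \sum_nM_n2^{-\delta n}
  =\sum_{r\ge0}\Bigl(\sum_{l>L}2^{-\delta l}\Bigr)^r\le2,
\]
so $M_n\le2^{\delta n+1}$.  In particular, $H_n$ takes finitely many values.

\paragraph{Step 3: the bounds.}
Each term of $H_n$ has $r\le n/L$, so $(C/\kappa)^r\le2^{\delta n}$ by the third
condition.  The term therefore has supremum $O(2^{(2\delta-1)n})$, and a
factorization of size $O(2^{(a+2\delta)n})$ and weight $O(2^{(2\delta-b)n})$.
Summing the terms multiplies the first two bounds by $M_n$ and the third by
$M_n^2$.  Thus $(H_n)$ satisfies Definition~\ref{def:class} with $4\delta$ in
place of $\delta$.  Since $\delta$ was arbitrarily small, $1/K\in\cK(a,b)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

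\begin{proof}
Fix $0<\delta<1/2$ and an expansion $\Jac=\sum_lK_l$.  We may assume that $d$
is large.  For integers $0\le L_0\le L_1$, put
\[
  K_{\mathrm{lo}}=\sum_{l<L_0}K_l,
  \qquad
  K_{\mathrm{mid}}=\sum_{L_0\le l\le L_1}K_l .
\]
The remaining levels sum to $O(2^{(\delta-1)L_1})$ uniformly.  We will choose
$L_0$ so that $K_{\mathrm{lo}}=\langle\varphi,\chi\rangle$ has size at most
$d/2$.  The loss $\|v-\varphi(A)\|_2^2$ has regret
$\|v-\int\varphi\,dp\|_2^2$.  So $\langle v,\chi(B)\rangle$ estimates
$\int K_{\mathrm{lo}}(A,B)\,dp(A)$ within a fixed multiple of the square root of
that regret.

Apply Lemma~\ref{lem:quantile} to $K_{\mathrm{mid}}$ on $n=\lfloor d/2\rfloor$
further coordinates, and let $\Psi$ be the sum of the two losses.  Their
regrets add.  If $W$ is the weight of $K_{\mathrm{mid}}$, we obtain estimates
$\widehat J(u,B)$ with
\[
  \sup_B|\widehat J(u,B)-J_p(B)|\le\varepsilon+C'\sqrt{r_\Psi(p,u)},
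  \qquad
  0<\varepsilon\lesssim\frac Wd+2^{(\delta-1)L_1},
\]
where $C'$ does not depend on $p$ or $u$.  Fix a dense sequence in $\cY$, or in
the given subfamily.  Let $\pred(u)$ be its first member whose estimate is
within $\varepsilon$ of the supremum along the sequence.  This link is
measurable.  Since $J_p$ is continuous by~\eqref{eq:lipschitz}, it
satisfies~\eqref{eq:transfer} with $\alpha=3\varepsilon$ and $C_\Psi=2C'$.

For (a), take $L_0=0$ and $L_1=\lceil4\log_2d\rceil$.  Then $W=O(1)$
by~\eqref{eq:rules}, and $\varepsilon=O(1/d)$.

For (b), take $L_0=0$ and $L_1=\lceil(\log_2d)/(1-b)\rceil$.  Then
$W\lesssim2^{(\delta-b)L_1}$, and both terms of $\varepsilon$ are
$O(d^{-(1-\delta)/(1-b)})$.

For (c), take $L_1=\lceil4\log_2d\rceil$, and let $L_0$ be the largest integer
with $2^{(a+\delta)L_0}\le cd$.  For a small constant $c$, the size of
$K_{\mathrm{lo}}$ is at most $d/2$.  Moreover,
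\[
  W\lesssim2^{(\delta-1)L_0}\lesssim d^{-(1-\delta)/(a+\delta)},
\]
and the discarded levels contribute $O(d^{-2})$.

For the mean-type bound in (c), write
$K_{\mathrm{mid}}=\langle\varphi',\chi'\rangle$ with size $D=d^{O(1)}$.  By
Hoeffding's inequality and a union bound, some $n\times D$ matrix $S$ with
entries $\pm n^{-1/2}$ has
$\max_{i,j}|(S^\top S-I)_{ij}|\lesssim\sqrt{(\log d)/d}$.  Then
$\langle S\varphi',S\chi'\rangle$ differs from $K_{\mathrm{mid}}$ by
$O(W\sqrt{(\log d)/d})$.  Replace the quantile loss by the square loss on
$S\varphi'$.

Letting $\delta\downarrow0$ gives the stated exponents in (b) and (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:antipodal}}\label{app:antipodal}

\begin{proof}
Choose $a_1,\dots,a_N\in\R^{d+1}$ such that any $d+1$ of them are linearly
independent.  On the sphere $S^d$, the $(d+1)$th smallest of the numbers
$|\langle a_i,x\rangle|$ is continuous and positive, so it is at least some
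$\tau>0$.  Let $z_i(x)$ be $\langle a_i,x\rangle/\tau$ clipped to $[-1,1]$.
The map $x\mapsto z(x)$ is continuous and odd, and $z(x)$ has at most $d$
fractional coordinates.

Let $(\Psi,\pred)$ have dimension $d$ and floor $\alpha$.  Put
$\psi_z(u)=\sum_Ap_z(A)\Psi(A,u)$, which is jointly continuous.  For each $n$,
the function $\psi_z(u)+\|u\|_2^2/n$ has a unique minimizer $v_n(z)$.  These
minimizers are bounded uniformly in $z$, and so uniqueness makes $v_n$
continuous.  The Borsuk--Ulam theorem states that a continuous map
$S^d\to\R^d$ identifies some pair of antipodal points.  It gives $x_n\in S^d$
such that $z^n=z(x_n)$ satisfies
\[
  v_n(z^n)=v_n(-z^n)=:u_n .
\]

Pass to a subsequence with $x_n\to x$, and let $z=z(x)$.  Since the outcomes
range over a finite set, $p_z\le(1+o(1))p_{z^n}$ coordinatewise.  As
$\Psi\ge0$, every fixed $v$ satisfies
\[
  \psi_z(u_n)\le(1+o(1))\,\psi_{z^n}(u_n)
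  \le(1+o(1))\bigl(\psi_{z^n}(v)+\|v\|_2^2/n\bigr)\longrightarrow\psi_z(v).
\]
Thus $r_\Psi(p_z,u_n)\to0$, and likewise $r_\Psi(p_{-z},u_n)\to0$.
Applying~\eqref{eq:floor} to both distributions gives $\gamma\le2\alpha$.
\end{proof}

\section{Proofs for objects of arbitrary position and size}\label{app:free}

\subsection{Proof of Theorem~\ref{thm:boxes}}\label{app:boxes}

\begin{proof}
We prove the upper bound in two steps and then the lower bound.

\paragraph{Step 1: intervals.}
For an interval $I$, let $\varphi(I)$ be the coefficients of
$|I|^{-1/2}\one_I$ in the orthonormal Haar basis of $L^2(\R)$.  Then
$\Cos(I,I')=\langle\varphi(I),\varphi(I')\rangle$.  A coefficient vanishes
unless its dyadic interval has an endpoint of $I$ in its interior.  For each
dyadic length $t$, there are therefore at most two nonzero coefficients, each
of magnitude at most $\min(t/|I|,|I|/t)^{1/2}$.  Hence
$\sum_j|\varphi_j(I)|^{1/2}$ and $\|\varphi(I)\|_1$ are bounded by an absolute
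constant.

Let $\varphi^{(l)}$ be $\varphi$ rounded toward zero to multiples of $4^{-l}$.
It is finitely supported, and
\[
  \|\varphi(I)-\varphi^{(l)}(I)\|_1
  \le\sum_j\min(|\varphi_j(I)|,4^{-l})
  \le2^{-l}\sum_j|\varphi_j(I)|^{1/2}\lesssim2^{-l}.
\]
The kernel $K^{(l)}=\langle\varphi^{(l)},\varphi^{(l)}\rangle$ takes values in
the finite set $16^{-l}\Z\cap[-1,1]$ and converges uniformly to $\Cos$.  The
difference
\[
  K^{(l)}-K^{(l-1)}
  =\langle\varphi^{(l)}-\varphi^{(l-1)},\varphi^{(l)}\rangle
   +\langle\varphi^{(l-1)},\varphi^{(l)}-\varphi^{(l-1)}\rangle
\]
has weight $O(2^{-l})$.  Telescoping shows that $\Cos\in\cK(\infty,1)$ on
intervals.

\paragraph{Step 2: boxes.}
Since $\Rat(A,B)=\Cos([0,|A|],[0,|B|])$, we have $\Rat\in\cK(\infty,1)$ on every
family of shapes.  On boxes, $\Cos$ is a product of $k$ interval kernels.
Theorem~\ref{thm:wiener} and~\eqref{eq:scale-free} give
$\Jac\in\cK(\infty,1)$, and Proposition~\ref{prop:rates}(a) applies.

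\paragraph{Step 3: the lower bound.}
Let $N=d+1$, and take $2N$ disjoint boxes $A_i^+,A_i^-$.  Let
$p_z(A_i^\pm)=(1\pm z_i)/(2N)$.  For every report $B$,
\[
  J_{p_z}(B)+J_{p_{-z}}(B)
  =\frac1N\sum_{i,\pm}\Jac(A_i^\pm,B)
  \le\frac1N\sum_{i,\pm}\frac{|A_i^\pm\cap B|}{|B|}\le\frac1N .
\]
If some $z_i=\pm1$, each of the two distributions has an atom of mass $1/N$,
and so has optimal score at least $1/N$.  Lemma~\ref{lem:antipodal} applies
with $\gamma=1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:masks}}\label{app:masks}

\begin{proof}
Again the upper bound comes first.

\paragraph{Step 1: Haar coefficients.}
Use the orthonormal Haar basis of $L^2(\R^k)$ with $2^k-1$ functions on each
dyadic cube.  Put $r_A=|A|^{1/k}$, and let $\varphi_t(A)$ be the coefficients
of $|A|^{-1/2}\one_A$ on the cubes of side $t$.  A Haar function $H$ on an open
cube $Q$ of side $t$ has mean zero and magnitude $t^{-k/2}$.  So
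\[
  |\langle\one_A,H\rangle|\le t^{-k/2}|A\cap Q|,
  \qquad
  |\langle\one_A,H\rangle|\lesssim t^{1-k/2}\Per(A;Q).
\]
The second bound is the Poincar\'e inequality, and $\Per(A;Q)$ is the perimeter
inside $Q$.  It follows that
\begin{equation}\label{eq:haar}
  \|\varphi_t(A)\|_\infty\le(t/r_A)^{k/2},
  \qquad
  \|\varphi_t(A)\|_1\lesssim
  \min\bigl\{(r_A/t)^{k/2},(r_A/t)^{k/2-1}\bigr\}.
\end{equation}

\paragraph{Step 2: truncation.}
Retain the blocks with $t\ge2^{-l}r_A$.  By~\eqref{eq:haar}, the retained
vector has $\ell_1$ norm $O((l+1)2^{(k/2-1)l})$.  Suppose that $r_A\ge r_B$.
Truncating both vectors removes from their inner product exactly the blocks
with $t<2^{-l}r_A$.  Since $k\ge2$, these contribute at most
\[
  \sum_{t<2^{-l}r_A}\|\varphi_t(A)\|_\infty\|\varphi_t(B)\|_1
  \lesssim\sum_{t<2^{-l}r_A}\frac t{r_A}\lesssim2^{-l},
\]
where $t$ runs over powers of two.  Now round the retained coefficients toward
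zero to multiples of $2^{-kl}$.  This makes the vectors finitely supported and
changes inner products by $O(2^{-l})$.  The resulting kernel $K^{(l)}$ takes
finitely many values, has weight $O((l+1)^22^{(k-2)l})$, and satisfies
$\|K^{(l)}-\Cos\|_\infty\lesssim2^{-l}$.

Telescoping gives $\Cos\in\cK(\infty,2-k)$.  This class contains
$\cK(\infty,1)$, and hence contains $\Rat$.  By Theorem~\ref{thm:wiener}
and~\eqref{eq:scale-free}, it contains $\Jac$.  Apply
Proposition~\ref{prop:rates}(b).

\paragraph{Step 3: the lower bound.}
Let $N=7d$.  Take a core ball of volume one and $N$ further balls of radius
$cN^{-1/(k-1)}$, all disjoint.  For a small constant $c$, the further balls have
total perimeter at most $\Lambda-\Lambda_k$ and total volume at most one.  Each
has volume $v=\Theta(d^{-k/(k-1)})$.  The union of the core with any collection
of them lies in $\cM_{k,\Lambda}$.  Under $p_z$, include the core, and include
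ball $i$ independently with probability $(1+z_i)/2$.

Let $z$ have at most $d$ fractional coordinates.  Two outcomes in the support
of $p_z$ are at Jaccard distance at most $dv$.  The optimal expected distance
under $p_z$ is therefore at most $dv$, and the same holds for $p_{-z}$.  An
outcome of $p_z$ and an outcome of $p_{-z}$ differ on at least $6d$ balls, and
their union has volume at most two.  Their distance is thus at least $3dv$.  By
the triangle inequality, the two expected distances of any report sum to at
least $3dv$.  Lemma~\ref{lem:antipodal} applies with
$\gamma=dv=\Theta(d^{-1/(k-1)})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean-half}}\label{app:mean-half}

\begin{proof}
Let a mean-type pair have features $\varphi$ and floor $\alpha$, and fix
$0<\eta<1$.  Take disjoint shapes $A_1,\dots,A_n$, and put
$a_i=(1,\varphi(A_i))\in\R^{d+1}$.  Among these vectors, choose a basis of their
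span whose parallelepiped has maximal volume.  By Cramer's rule, every $a_i$
has coordinates in $[-1,1]$ in this basis.  If $n$ is large, two distinct
indices $i,j$ outside the basis have coordinate vectors within $\eta$ in
$\ell_1$.  We obtain a signed measure
\[
  \mu=\delta_{A_i}-\delta_{A_j}-\sum_{b}c_b\delta_{A_b},
  \qquad \sum_b|c_b|\le\eta,
\]
where $b$ runs over the basis, with total mass zero and $\int\varphi\,d\mu=0$.

Normalize its positive and negative parts to distributions $p_+$ and $p_-$.
They have the same feature mean, and hence the same surrogate regret function.
Also $p_+(A_i)\ge1-\eta$ and $p_-(A_j)\ge1-\eta$.  Since $A_i$ and $A_j$ are
disjoint, $\Jac(A_i,B)+\Jac(A_j,B)\le1$ for every $B$.  Therefore
$r_{\Jac}(p_+,B)+r_{\Jac}(p_-,B)\ge1-4\eta$.  A common minimizing sequence
in~\eqref{eq:floor} gives $2\alpha\ge1-4\eta$.  Let $\eta\downarrow0$.
\end{proof}

\section{Proof of the polyhedral upper bounds}\label{app:poly-upper}

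\subsection{Proof of Lemma~\ref{lem:ridgelet}}

\begin{proof}
Extend functions by zero outside $[0,1]^q$, and write
$\widehat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}\,dx$.  When $q=1$, all primed
variables below are absent.

\paragraph{Step 1: frequency tubes.}
Choose three smooth real partitions of unity.
\begin{itemize}
\item The functions $\gamma_{j,\pm}$, $1\le j\le q$, are homogeneous of degree
zero on $\R^q\setminus\{0\}$, are supported in
$\{\pm\xi_j\ge\|\xi\|_\infty/2\}$, and satisfy $\sum\gamma_{j,\pm}^2=1$.
\item The function $\beta$ is supported in $[1/2,2]$, and
$\sum_{l\ge0}\beta(y/2^l)^2=1$ for $y\ge1$.
\item The function $\theta$ is supported in $[-1,1]^{q-1}$, and
$\sum_{n\in\Z^{q-1}}\theta(y-n)^2=1$.
\end{itemize}
A tube $T$ consists of a pair $(j,\pm)$, a level $l\ge0$, and
$n\in\Z^{q-1}$.  We describe the pair $(1,+)$; the others follow by permuting
and reflecting coordinates.  Put $\lambda=2^l$, write $\xi=(\xi_1,\xi')$, and
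define
\[
  \omega_T(\xi)=\gamma_{1,+}(\xi)\,\beta(\xi_1/\lambda)\,
                \theta(\lambda\xi'/\xi_1-n).
\]
Then $\sum_T\omega_T^2=1$ on $\Z^q\setminus\{0\}$.  Only tubes with
$\|n\|_\infty\le3\lambda$ contribute, so each level has $O(\lambda^{q-1})$ tubes.

Let $M_T\eta=(\lambda\eta_1,\eta_1n+\eta')$, a linear map of determinant
$\lambda$.  Call a function $\omega$ \emph{adapted} to $T$ if $\omega\circ M_T$
is smooth, is supported in $Q_0=[1/2,2]\times[-2,2]^{q-1}$, and has all
derivatives of order at most $2q$ bounded by a constant depending only on $q$.
The function $\omega_T$ is adapted, because
\[
  \omega_T(M_T\eta)=\gamma_{1,+}\bigl(\eta_1,(\eta_1n+\eta')/\lambda\bigr)\,
  \beta(\eta_1)\,\theta(\eta'/\eta_1).
\]

\paragraph{Step 2: the coordinates.}
Let $\Gamma_T=(2\lambda)^{-1}\Z\times5^{-1}\Z^{q-1}$.  The set
$\Gamma_T^0=\Gamma_T\cap[0,1)^q$ has $\Theta(\lambda)$ points.  Put
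\[
  f_T(x)=\sum_{\xi\in\Z^q}\omega_T(\xi)\widehat f(\xi)e^{2\pi i\xi\cdot x}.
\]
Distinct integer points in the support of $\omega_T$ are incongruent modulo
$2\lambda\Z\times5\Z^{q-1}$.  Indeed, their first coordinates differ by less
than $2\lambda$, and if these agree, the other coordinates differ by at most
four.  Orthogonality of characters gives
\[
  \frac1{\#\Gamma_T^0}\sum_{x\in\Gamma_T^0}f_T(x)\overline{g_T(x)}
  =\sum_{\xi\in\Z^q}\omega_T(\xi)^2\widehat f(\xi)\overline{\widehat g(\xi)} .
\]
Let $\Phi_lf$ list the real and imaginary parts of
$(\#\Gamma_T^0)^{-1/2}f_T(x)$, over all tubes of level $l$ and all
$x\in\Gamma_T^0$.  Append $\widehat f(0)$ to $\Phi_0f$.  Then
$D_l\lesssim\lambda^q$, and the inner-product identity is Parseval's identity
on the torus.

For an adapted $\omega$ with inverse Fourier transform $\check\omega$, and a
finite positive measure $\nu$, define
\[
  S(\omega,\nu)=\sum_{x\in\Gamma_T}|(\check\omega*\nu)(x)| .
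\]
By Poisson summation, $(\one_P)_T$ is the periodization of
$\check\omega_T*\one_P$.  It therefore suffices to prove
\begin{equation}\label{eq:tube-goal}
  \sum_{T\text{ of level }l}S(\omega_T,\one_P\,dx)\lesssim(l+1)^q .
\end{equation}

\paragraph{Step 3: one tube.}
Integration by parts gives
$|\check\omega(x)|\lesssim\lambda(1+|M_T^\top x|)^{-2q}$, where
$M_T^\top x=(\lambda x_1+n\cdot x',x')$.  Sum this over any translate of
$\Gamma_T$, first in $x_1$ and then in $x'$.  The result is $O(\lambda)$, so
\begin{equation}\label{eq:trivial}
  S(\omega,\nu)\lesssim\lambda\,\nu(\R^q).
\end{equation}

For a face $F$ of $P$, let $\nu_F$ be its Hausdorff measure of dimension
$\dim F$.  Its mass is $O(1)$.  Let $\Pi_F$ be the orthogonal projection onto
the linear space parallel to $F$, and let $\xi_T=(\lambda,n)$.  We claim that,
for every face $F$ of dimension $j$ and every adapted $\omega$,
\begin{equation}\label{eq:flag}
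  S(\omega,\nu_F)\lesssim\lambda
  \sum_{F_1\subset\dots\subset F_j=F}\ \prod_{i=1}^j
  \frac1{1+|\Pi_{F_i}\xi_T|},
\end{equation}
where the sum is over chains of faces with $\dim F_i=i$.  For $j=0$ the right
side is read as $\lambda$.

We use induction on $j$.  Put $\rho=|\Pi_F\xi_T|$.  If $\rho\le8\sqrt q$, which
includes the case $j=0$, then all factors are bounded below
and~\eqref{eq:trivial} suffices.  Otherwise, for $\eta\in Q_0$,
\[
  |\Pi_FM_T\eta|=|\eta_1\Pi_F\xi_T+\Pi_F(0,\eta')|
  \ge\rho/2-2\sqrt q\ge\rho/4,
\]
and the linear map $\rho^{-1}\Pi_FM_T$ has bounded norm.  The divergence
theorem in $F$ gives
\[
  \widehat{\nu_F}(\xi)
  =\sum_{F'}\frac{v_{F'}\cdot\Pi_F\xi}{-2\pi i\,|\Pi_F\xi|^2}\,
   \widehat{\nu_{F'}}(\xi),
\]
where $F'$ runs over the facets of $F$ and $v_{F'}$ is the outer unit normal
within $F$.  By the two preceding bounds, the product of $\omega$ with each
fraction is $\rho^{-1}$ times an adapted function.  The induction hypothesis
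now gives~\eqref{eq:flag}.  The constant in the definition of adaptedness
increases at most $q$ times.

\paragraph{Step 4: summing over tubes.}
The polytope has $O(1)$ chains $F_1\subset\dots\subset F_q=P$.  Fix one, and
put $w(\xi)=\prod_i(1+|\Pi_{F_i}\xi|)^{-1}$.  For a fixed level and the pair
$(1,+)$, the sets
\[
  M_T\bigl([1,2]\times(-1/2,1/2)^{q-1}\bigr)
\]
are disjoint, have volume $\lambda$, and lie in a ball $\{|\xi|\le C\lambda\}$.
On the set belonging to $T$ we have $w(\xi)\gtrsim w(\xi_T)$.  Choose an
orthonormal basis $b_1,\dots,b_q$ with $b_i$ parallel to $F_i$.  Then
$|\Pi_{F_i}\xi|\ge|b_i\cdot\xi|$, and
\[
  \lambda\sum_Tw(\xi_T)
  \lesssim\int_{|\xi|\le C\lambda}\prod_{i=1}^q\frac1{1+|b_i\cdot\xi|}\,d\xi
  \lesssim(l+1)^q .
\]
Together with~\eqref{eq:flag}, this proves~\eqref{eq:tube-goal}.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:poly}}

\begin{proof}
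We first note that for $\cK(q,1)$ it suffices to check condition (ii) of
Definition~\ref{def:class}.  Given such an expansion, the partial sum
$S_n=\sum_{l\le n}K_l$ has bounded features in $O(2^{(q+\delta)n})$
coordinates.  Round them to a sufficiently fine grid.  The resulting kernel
$S_n+E_n$ takes finitely many values, and $E_n$ has a factorization of size
$O(2^{(q+\delta)n})$ and weight $2^{-n}$.  With $E_{-1}=0$, the successive
differences $K_n+E_n-E_{n-1}$ satisfy both conditions, since the weight bounds
the supremum.  In particular, the kernels $(A,B)\mapsto|A|$ and
$(A,B)\mapsto|B|$ belong to $\cK(q,1)$.

Rescale the window to $[0,1]^k$.  Each $A\in\cY$ is a disjoint union of at most
$2^m$ cells of a hyperplane arrangement.  By admissibility, each cell is the
product of $k-q$ intervals and a convex polytope in $\R^q$ with at most $m$
facets.  Take the tensor product of the $q$-dimensional system of
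Lemma~\ref{lem:ridgelet} with $k-q$ copies of the one-dimensional system.  It
preserves inner products in $L^2([0,1]^k)$.  Group its coordinates by the sum
$l$ of their levels.  Level $l$ then has $O((l+1)^k2^{ql})$ coordinates.  By
linearity, the coordinates of $\one_A$ at that level have $\ell_1$ norm
$O((l+1)^{2k}2^{-l/2})$.  Hence $|A\cap B|$ belongs to $\cK(q,1)$.

The union $|A|+|B|-|A\cap B|$ is bounded away from zero.  So
$\Jac\in\cK(q,1)$ by Theorem~\ref{thm:wiener}, and
Proposition~\ref{prop:rates}(c) gives both upper bounds.
\end{proof}

\section{Proof of the polyhedral lower bounds}\label{app:poly-lower}

\subsection{Proof of Lemma~\ref{lem:ties}}

\begin{proof}
Write $g=(O,t)\in G_q$, with Haar measure $dg=dO\,dt$ and $dO$ a probability
measure.  This measure is invariant under inversion and under left and right
multiplication.

\paragraph{Step 1: a best report against its own motions.}
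For $A,B\in\cS$, put
\[
  \Xi(A,B)=\int_{G_q}\Jac(gA,B)\,dg .
\]
This is symmetric, and it is unchanged when either shape is moved by $G_q$.  We
may thus assume that both shapes lie in the closed unit ball.  Then $gA$ and
$g'B$ are disjoint whenever $|t-t'|>2$.

Let $\nu^A_r$ be the image under $g\mapsto gA$ of $dg$ restricted to
$\{|t|\le r\}$.  The score $J_{\nu_r^A}(g'B)$ lies in $[0,\Xi(A,B)]$ and equals
$\Xi(A,B)$ when $|t'|\le r-2$.  So $\iint\Jac\,d\nu_r^A\,d\nu_r^B$, divided by
the volume of the ball of radius $r$, tends to $\Xi(A,B)$ as $r\to\infty$.
Positive semidefiniteness, applied to $\nu_r^A-\nu_r^B$, gives
\[
  2\,\Xi(A,B)\le\Xi(A,A)+\Xi(B,B).
\]

The members of $\cS$ in the unit ball have uniformly bounded perimeter and
volume at least $\sigma$.  Since $\cS$ is closed, they form a compact set by
the compactness theorem for functions of bounded variation.  On this set,
$A\mapsto\Xi(A,A)$ is continuous by~\eqref{eq:lipschitz}.  Let $A_*$ be a
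maximizer.  Then
\begin{equation}\label{eq:self-best}
  \Xi(A_*,B)\le\Xi(A_*,A_*)\qquad\text{for every }B\in\cS .
\end{equation}

Take a generic line parallel to $e_1$ that meets $A_*$ in positive length.  Its
last exit point from $A_*$ lies on only one of the bounding hyperplanes.  Near
this point, $A_*$ is a half-space whose outer normal has positive first
coordinate.  By admissibility, the normal lies in $\R^q\times\{0\}$.  After a
motion in $G_q$, we may therefore assume that $A_*$ agrees with $\{x_1\le0\}$
near the origin.  It lies in the unit ball, since its diameter is at most one.

\paragraph{Step 2: the ties.}
Let $p_0$ be $\nu_3^{A_*}$ normalized to have mass one.  It is supported on
$\cY$.  For every $B\in\cY$, inequality~\eqref{eq:self-best} gives
\[
  J_{\nu_3^{A_*}}(B)\le\Xi(A_*,B)\le\Xi(A_*,A_*),
\]
with equality throughout if $B=gA_*$ and $|t|\le1$.  All these reports are
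Bayes-optimal under $p_0$.

Write $x=(x_1,x',x'')\in\R\times\R^{q-1}\times\R^{k-q}$.  There are a ball
$V=\{|x|<\rho\}$ with $\rho\le1$, and a neighborhood $U\subseteq\{|t|\le1/2\}$
of the identity, such that
\[
  gA_*\cap V=\{x\in V:x_1\le s+w\cdot x'\}\qquad(g\in U),
\]
where $(s,w)\in\R\times\R^{q-1}$ describes the image of the hyperplane
$\{x_1=0\}$ under $g$.  Put $\cP=\{gA_*:g\in U\}$.

The map $g\mapsto(s,w)$ is a submersion at the identity.  The image of Haar
measure on $U$ therefore dominates a multiple of Lebesgue measure near the
origin.  By reweighting, we obtain a measure $\nu\le p_0$ on $\cP$ under which
$(s,w)$ has constant density $c_0>0$ on a cube $[-\rho_0,\rho_0]^q$, with
$\rho_0\le\rho/(8q)$.

\paragraph{Step 3: the perturbations.}
Fix a nonzero smooth function $\zeta$, supported in $(0,1)$, with
$|\zeta'|\le1$ and $\int y^j\zeta(y)\,dy=0$ for $0\le j<q$.  A small multiple of
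the $q$th derivative of a bump function will do.  Let $\epsilon\le q^{-1/2}$ be
a small positive constant and $L\ge2$ a large constant, both chosen below.  Let
$(s_i,w_i)$, $1\le i\le N$, enumerate
\[
  \bigl(3h\Z\times Lh\Z^{q-1}\bigr)\cap[-\rho_0/2,\rho_0/2]^q,
\]
so that $N=\Theta(h^{-q})$.  Put $Q_i=w_i+[0,\epsilon h]^{q-1}$ and
\[
  d\mu_i=-\zeta'\bigl((s-s_i)/h\bigr)\,\one\{w\in Q_i\}\,d\nu .
\]
These densities have disjoint supports, magnitude at most one, and integral
zero.  This proves (i).

Let $f_i(x)=\int\one_A(x)\,d\mu_i(A)$.  Every shape in $\cP$ has volume
$|A_*|$.  Keeping only the first term of~\eqref{eq:psd} gives
\begin{equation}\label{eq:energy}
  z^\top Ez\ge\frac1{2|A_*|}\Bigl\|\sum_iz_if_i\Bigr\|_{L^2(\R^k)}^2 .
\end{equation}
Put $\zeta_{s,w}(x)=\zeta((x_1-s-w\cdot x')/h)$, and let $\bar\zeta_i$ be the
average of $\zeta_{s_i,w}$ over $w\in Q_i$.  Integration in $s$ shows that
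\begin{equation}\label{eq:slab}
  f_i=c_0\,\epsilon^{q-1}h^q\,\bar\zeta_i\qquad\text{on }V .
\end{equation}

\paragraph{Step 4: almost orthogonality.}
Fix a smooth function $0\le\vartheta\le1$ that is supported in $V$ and equals
one on $\{|x|\le\rho/2\}$.  Let $H_{ij}=\int\vartheta\bar\zeta_i\bar\zeta_j$.
This is the average over $w\in Q_i$ and $\tilde w\in Q_j$ of
\[
  I=\int\vartheta\,\zeta_{s_i,w}\,\zeta_{s_j,\tilde w}\,dx .
\]
Since $|x'|\le1$ on $V$, comparison of supports shows that
\begin{equation}\label{eq:support}
  I=0\quad\text{unless}\quad|s_i-s_j|\le h+|w-\tilde w| .
\end{equation}

Suppose first that $i=j$.  The slab supporting $\zeta_{s_i,w}$ passes through
$\{|x|\le\rho/4\}$.  Thus $\int\vartheta\zeta_{s_i,w}^2\ge2c_1h$, with $c_1>0$
independent of $\epsilon$ and $L$.  Also $\int\vartheta|\zeta_{s_i,w}|=O(h)$, and
$|\zeta_{s_i,w}-\zeta_{s_i,\tilde w}|\le\epsilon\sqrt q$ on $V$.  Fix $\epsilon$
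small enough that $H_{ii}\ge c_1h$.

If $i\ne j$ and $w_i=w_j$, then $|s_i-s_j|\ge3h$ and $|w-\tilde w|\le h$.  So
$H_{ij}=0$ by~\eqref{eq:support}.  For $q=1$ there is no other case.

Finally, suppose that $w_i-w_j=Lhn$ with $n\in\Z^{q-1}\setminus\{0\}$.  Then
$|w-\tilde w|$ lies between $Lh|n|/2$ and $2Lh|n|$.  The substitution
$x_1=hy+s_i+w\cdot x'$ gives
\[
  I=h\int\zeta(y)\,\vartheta(hy+s_i+w\cdot x',x',x'')\,
  \zeta\Bigl(y+\frac{s_i-s_j+(w-\tilde w)\cdot x'}h\Bigr)\,dx'\,dx''\,dy .
\]
Integrate first along the direction of $w-\tilde w$ in $x'$.  Along this line,
the last factor is supported on an interval of length $h/|w-\tilde w|$ and
annihilates polynomials of degree less than $q$.  Taylor expansion of
$\vartheta$ therefore gives $|I|\lesssim h(L|n|)^{-q-1}$.
By~\eqref{eq:support}, for fixed $i$ and $n$ only $O(L|n|)$ indices $j$
contribute.  Hence
\[
  \sum_{j\ne i}|H_{ij}|
  \lesssim hL^{-q}\sum_{n\in\Z^{q-1}\setminus\{0\}}|n|^{-q}\lesssim hL^{-q},
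\]
with constants independent of $L$.  Fix $L$ so that this sum is at most
$c_1h/2$.  Gershgorin's theorem gives $z^\top Hz\ge(c_1h/2)\|z\|_2^2$.  Combining
this with~\eqref{eq:energy} and~\eqref{eq:slab} proves (ii).
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:poly}}

\begin{proof}
By monotonicity we may assume that $d$ is large.  Apply Lemma~\ref{lem:ties}
with $h=\Theta(d^{-1/q})$ chosen so that $2d\le N\lesssim d$.  Write
$\mu_z=\sum_iz_i\mu_i$.

\paragraph{All convex surrogates.}
For $z\in[-1,1]^N$, the measure $p_z=p_0+\mu_z$ is a probability measure.  Let
$J_*$ be the optimal score under $p_0$, which every member of $\cP$ attains.
For every report $B$,
\begin{align*}
  r_{\Jac}(p_z,B)+r_{\Jac}(p_{-z},B)
  &\ge\Bigl(J_*+\sup_{\cP}J_{\mu_z}\Bigr)
     +\Bigl(J_*-\inf_{\cP}J_{\mu_z}\Bigr)-2J_{p_0}(B)\\
  &\ge\sup_{\cP}J_{\mu_z}-\inf_{\cP}J_{\mu_z}
   \ \ge\ \int J_{\mu_z}\,d\mu_z\ =\ z^\top Ez .
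\end{align*}
The last inequality holds because $\mu_z$ has mass zero and total variation at
most one.  If $z$ has at most $d$ fractional coordinates, then
$\|z\|_2^2\ge N/2$, and so $z^\top Ez\gtrsim h^{q+1}$.

The family $\cY$ is totally bounded.  For every $\eta>0$, there is therefore a
measurable map from $\cY$ onto a finite subset that moves each shape by at most
$\eta$.  Push all the $p_z$ forward under this map.  They remain affine in $z$,
and by~\eqref{eq:lipschitz} each regret changes by at most $2\eta$.
Lemma~\ref{lem:antipodal} and $\eta\downarrow0$ give
$\alpha_d(\cY)\gtrsim h^{q+1}\gtrsim d^{-1-1/q}$.

\paragraph{Mean-type surrogates: an invisible perturbation.}
Push the $\mu_i$ forward onto a sufficiently fine finite net of $\cP$.  They
keep mass zero and total variation $O(h^q)$, and by~\eqref{eq:lipschitz} the
eigenvalue bound persists with half the constant.  Let $\varphi$ be the
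features in~\eqref{eq:mean-type}.  Let $\Pi$ be the orthogonal projection onto
\[
  \Bigl\{z\in\R^N:\int\varphi\,d\mu_z=0\Bigr\},
\]
a subspace of dimension at least $N/2$.  Then
$\operatorname{tr}(E\Pi)\gtrsim Nh^{2q+1}$.  So for some $i$, the vector
$z=\Pi e_i$ satisfies
\[
  \int J_{\mu_z}\,d\mu_i=(Ez)_i\gtrsim h^{2q+1},
  \qquad
  \|z\|_1\le\sqrt N .
\]
Hence some $B_1\in\cP$ has $|J_{\mu_z}(B_1)|\gtrsim h^{q+1}$, while $\mu_z$ has
total variation $O(h^q\sqrt N)$.  Normalize the positive and negative parts of
$\mu_z$, and exchange them if necessary.  This gives finitely supported
distributions $\nu_+$ and $\nu_-$ on $\cP$ with equal feature means and
\[
  J_{\nu_\pm}(B_1)=y\pm\gamma/2,
  \qquad 0\le y\le1,
  \qquad \gamma\gtrsim h/\sqrt N\gtrsim d^{-1/2-1/q}.
\]

\paragraph{Mean-type surrogates: turning the gap into regret.}
Choose $B_2\in\cY$ inside the unit ball centered at $4e_1$.  Its distance in
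$\R^k$ from $\{|x|\le3/2\}$ exceeds one.  Every report therefore misses $B_2$ or
misses all members of $\cP$.  Define
\[
  p_\pm=\frac14\nu_\pm+\frac{3-y}8\,\delta_{B_1}+\frac{3+y}8\,\delta_{B_2}.
\]
These distributions have equal feature means.  Under $p_\pm$, the report $B_2$
scores $(3+y)/8$ and the report $B_1$ scores $(3+y\pm\gamma)/8$.

A report that misses all members of $\cP$ scores at most $(3+y)/8$, so it has
regret at least $\gamma/8$ under $p_+$.  Now let $B$ miss $B_2$, and put
$\Delta=1-\Jac(B_1,B)$.  By~\eqref{eq:lipschitz},
\[
  J_{p_-}(B)\le J_{p_-}(B_1)+\frac\Delta4-\frac{3-y}8\,\Delta\le J_{p_-}(B_1),
\]
so $B$ has regret at least $\gamma/8$ under $p_-$.  The two distributions have
a common minimizing sequence, and one of the two cases occurs infinitely often
along it.  Thus $\amean_d(\cY)\gtrsim d^{-1/2-1/q}$.
\end{proof}

\end{document}
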